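# Exponentially Slow Expectation Propagation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation propagation (EP) is a standard inference method for Gaussian process classification. Csató conjectured that it converges whenever the likelihood is log-concave, and implementations add random update orders and damping as safeguards. We show that even with these safeguards, EP admits no subexponential guarantee. For every log-concave link, including the probit and logistic links, and every fixed damping level, we construct instances with $n$ examples on which randomly ordered EP stays far from moment matching for $e^{\Omega(n)}$ sweeps. The prior means are bounded, and the kernel eigenvalues lie between two positive constants. On the same instances, all but an exponentially small fraction of the cyclic orders never converge. We also prove that deciding whether sequential or parallel EP converges is PSPACE-hard. Both results rest on a pair of nearly identical examples, which EP turns into an amplifier.

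## I. Introduction

Gaussian process classifiers provide calibrated predictions from small datasets, but their posteriors have no closed form. Expectation propagation [1], [2] is among the most accurate deterministic approximations [4], [5]. It keeps one Gaussian factor, called a site, for each example and refits the sites by moment matching.

With log-concave likelihoods, EP is remarkably reliable in experiments. Cunningham et al. [6] report typical convergence in fewer than ten sweeps, with little dependence on the order. Rasmussen and Williams [3, Sec. 3.6] record the conjecture of L. Csató that log-concavity guarantees convergence.

A single cycling example would refute the conjecture but leave two larger questions open. A cycle may be an accident of one order, so does randomization, perhaps with damping, restore an efficient guarantee? And can the convergent instances be recognized?

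We answer both questions negatively, for every log-concave link and every fixed damping level.

1. EP needs $e^{\Omega(n)}$ sweeps under independent sampling and under random reshuffling. If the data are shuffled once, then with probability $1-e^{-\Omega(n)}$ it never converges (Theorem 1).
2. Deciding whether EP converges is PSPACE-hard, for both sequential and parallel updates (Theorem 2).

Both results use the standard initialization, and the condition number of the kernel matrix does not grow with $n$. For the probit and logistic links, stochastic dual coordinate ascent [7] finds the posterior mode of these instances to accuracy $\epsilon$ in $O(\log(n/\epsilon))$ sweeps.

Section II discusses earlier work, and Section III fixes the setting. Section IV builds the amplifier. Sections V and VI apply it to random and deterministic schedules. All proofs are in the appendices.

## II. Related Work

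Log-concavity keeps the EP updates well defined [8]. Seeger and Nickisch [9] point out that neither sequential nor parallel EP has a convergence proof. Convergent double-loop methods exist [9]–[11], but they replace the iteration by a different one. So and Turner [12] interpret the updates as natural gradient steps.

The closest work is that of Dehaene and Barthelmé [13]. They show that parallel and averaged EP approach Newton's method in the large-data limit, and so can diverge from a poor initialization. Their analysis gives no lower bound for random sequential schedules. To our knowledge, neither a superpolynomial lower bound for such schedules nor a hardness result for EP convergence was known.

We borrow several ideas. At large scales, EP resembles principal pivoting for linear complementarity problems. Pivoting can cycle [14], and its randomized form can be exponentially slow on nonsymmetric P-matrices [15]. Here the matrix must be symmetric, positive definite and well conditioned. PSPACE-hardness by circuit simulation is known for the simplex and $k$-means methods [16], [17]. Replacing an unreliable gate by a population goes back to von Neumann [18], and our ring of populations is modeled on synfire chains [19]. The dual-rail encoding is as in [20].

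## III. Inference problem

A *link* is a nondecreasing log-concave function $\sigma:\mathbb R\to[0,1]$ with limits $0$ at $-\infty$ and $1$ at $+\infty$. The probit, logistic and unit step functions are links. The posterior is proportional to
$$\mathcal N(f;\mu,K)\prod_{i=1}^n\sigma(y_if_i).$$
Replacing $f_i$ by $y_if_i$, we take every label to be $+1$. An instance is *$C$-bounded* if $|\mu_i|\le C$ for all $i$ and the eigenvalues of $K$ lie in $[1/C,C]$. The mean can be moved into the likelihood as an offset, which preserves log-concavity.

The state of EP consists of site parameters $\lambda_i=(\tau_i,\nu_i)$, initially zero. They define
$$q(f)\propto\mathcal N(f;\mu,K)\prod_i\exp(\nu_if_i-\tau_if_i^2/2).$$
The *cavity* $\mathcal N(c_i,v_i)$ is the marginal of $f_i$ when $\lambda_i$ is replaced by zero. Let $\hat m_i$ and $\hat v_i$ be the mean and variance of the density proportional to $\sigma(f_i)\mathcal N(f_i;c_i,v_i)$. The *target* of site $i$ is
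$$\hat\lambda_i=(\hat\tau_i,\hat\nu_i)=\Big(\frac1{\hat v_i}-\frac1{v_i},\ \frac{\hat m_i}{\hat v_i}-\frac{c_i}{v_i}\Big).$$
Multiplying a Gaussian by a log-concave function cannot increase its variance [21], so $\hat\tau_i\ge0$.

A *visit* with damping factor $\rho\in(0,1]$ sets
$$\lambda_i\leftarrow(1-\rho)\lambda_i+\rho\hat\lambda_i .$$
Undamped EP has $\rho=1$. A *sweep* is $n$ visits. Sequential EP visits $1,\dots,n$ cyclically, and parallel EP updates all sites from the same state.

Call site $i$ *unmatched* if
$$|\hat m_i-\mathbb E_qf_i|\ge\sqrt{K_{ii}}.$$
At a fixed point the left side is zero, so an unmatched site violates moment matching by a full prior standard deviation. If sequential or parallel EP converges, its limit is a fixed point by continuity, and eventually no site is unmatched.

## IV. Twin sites and their instability

A link imposes a one-sided constraint, whereas a Gaussian site is two-sided. Consider the nearly identical constraints $x_1>0$ and $x_1+\varepsilon x_2>0$, where $x_2$ has mean $-M$. If the mean of $x_1$ is clearly negative, the first site pins $x_1$ near zero. The second site can then satisfy its constraint only by moving $x_2$ from $-M$ to zero. A change in $x_1$ far smaller than $M$ thus causes a temporary change of size $M$ in $x_2$. This gain lets a symmetric kernel carry signals in one direction.

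A *network* consists of finitely many *cells*, thresholds $b_g$, and a weight matrix $W$ with zero diagonal. It has *bound* $\Lambda$ if all $|b_g|$ and all row and column sums of $|W|$ are at most $\Lambda$. Given $\rho$, put
$$\delta=\Lambda^{-4},\quad\varepsilon=\Lambda^{-6},\quad M=\Lambda^{30},$$
$$H=\Lambda^6,\quad V=\Lambda^{46},\quad U=\Lambda^{85},\quad T=\lceil\rho^{-1}\log(2U)\rceil.$$

Each cell has a latent vector $x_g\in\mathbb R^2$. The prior is
$$x\sim\mathcal N\big(Mp,(I+E)^{-1}\big),\qquad p_g=(\delta b_g,-1),$$
where the symmetric matrix $E$ is defined by
$$(Ex)_g=\delta\Big(\sum_jW_{gj}x_{j,2},\ \sum_jW_{jg}x_{j,1}\Big).$$
Each cell contributes two examples,
$$f_{g,k}=Lz_{g,k},\qquad z_{g,k}=a_k^\top x_g,\qquad a_1=(1,0),\quad a_2=(1,\varepsilon).$$
We call the first site the *trigger* and the second the *latch*. The integer $L$ depends only on $\Lambda$ and $\sigma$ and is chosen in Appendix A. EP commutes with rescaling, so we express all sites and cavities in terms of $z$.

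If cell $g$ has site precisions $\tau_1,\tau_2$, its *output* and *drive* are
$$s_g=\frac{\varepsilon^2\tau_2(1+\tau_1)}{1+\tau_1+\tau_2+\varepsilon^2\tau_2(1+\tau_1)},\qquad d_g=\sum_jW_{gj}s_j-b_g.$$
We use the following terms.

- A cell is *driven* if $d_g\ge1/\Lambda$, and *blocked* if $d_g\le-1/\Lambda$.
- A cell is *at rest* if $\tau_1,\tau_2\le1$, and *firing* if $\tau_1,\tau_2\ge V$.
- A site is *engaged* if its cavity mean is at most $-\varepsilon M/2$, and *released* if its cavity mean is at least $\varepsilon M/2$.

The formula for the output gives
$$s_g\le\varepsilon^2\min\{1+\tau_1,\tau_2\},\qquad 1-s_g\le\varepsilon^{-2}\Big(\frac1{1+\tau_1}+\frac1{\tau_2}\Big).\tag{1}$$
Hence $s_g\le\Lambda^{-11}$ if either precision is at most $1$, and $s_g\ge1-\Lambda^{-11}$ if the cell is firing.

A state is *admissible* if $0\le\tau_i\le U$ and $|\nu_i|\le C_0\sqrt{1+\tau_i}$ for every site. Here $C_0$ is an absolute constant from Appendix A. The admissible states form a compact convex set containing zero.

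> **Lemma 1.** There is an absolute constant $\Lambda_0$ with the following property. Let $\Lambda\ge\max\{\Lambda_0,1/\rho\}$, and let all damping factors lie in $[\rho,1]$. Every network with bound $\Lambda$ gives a $C$-bounded instance, where $C$ depends only on $\Lambda$ and $\sigma$. Visits preserve admissibility, and in every admissible state:
>
> - **(R1)** A trigger is released if its cell is blocked or has $\tau_2\ge H$.
> - **(R2)** A trigger is engaged if its cell is driven and has $\tau_2\le1$.
> - **(R3)** A latch is engaged if its cell is driven or has $\tau_1\ge H$.
> - **(R4)** A latch is released if its cell is blocked and has $\tau_1\le1$.
> - **(R5)** Visiting an engaged site makes its precision at least $V$. A released site has $\hat\tau\le1/2$.
> - **(R6)** If $s_g\ge1/\Lambda$, the trigger of $g$ is unmatched.

Since $(1-\rho)^TU\le1/2$, a site that is released at $T$ consecutive visits then has precision at most $1$. Further releases preserve this bound.

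## V. Random schedules

We consider three schedules. To generate them, give the sites independent sets of visit times and process the visits in chronological order.

- *Independent sampling:* the times form a Poisson process of rate one.
- *Random reshuffling:* the times are $j+\omega_j$ for $j\ge0$, with independent uniform $\omega_j\in(0,1)$.
- *Single shuffle:* the times are $j+\omega$ for $j\ge0$, with one uniform $\omega\in(0,1)$.

The state at time $t$ includes any visit made at $t$.

A single cell is unreliable under these schedules, because it does not fire if its latch is visited first. We therefore use populations of $R$ cells and pass a pulse around a ring of populations. Each population excites the next one and resets those behind it.

Let $h=10^{-3}$. For an integer $m$, put
$$\ell=2m+2,\qquad\Lambda=2m/h^2,\qquad\eta=\Lambda^{-2}.$$
Since $T=O(\rho^{-1}\log\Lambda)$, every sufficiently large $m$ satisfies the hypothesis of Lemma 1 and
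$$hm\ge2T+2,\qquad4e^{-hm/8}\le\eta.\tag{2}$$
Fix such an $m$, depending only on $\rho$, for which the terms $O(\eta)$ and $O(1/\Lambda)$ below are smaller than $h^2/100$. Their implied constants are absolute.

The network has a starter population $P_0$ and ring populations $P_1,\dots,P_\ell$. Write $P_{k+\ell}=P_k$ for $k\ge1$, and let $S_k$ be the average output of $P_k$. The starter cells have no inputs and threshold $-1/2$, so they are always driven. For $1\le k\le\ell$, every cell of $P_k$ has drive
$$d=X_k-h^{-2}\sum_{i=1}^mS_{k+i}-5.25h^2,\tag{3}$$
where $X_1=S_0+S_\ell$ and $X_k=S_{k-1}$ otherwise. This network has bound $\Lambda$.

A *pattern* consists of times $0\le u_0\le\dots\le u_4$ and a condition on eight counts. These are the numbers of visits to each of a cell's two sites in the four intervals $(u_{i-1},u_i]$, truncated at $T+1$.

> **Lemma 2.** Let $N=e^{\eta^2R/5}$. For large $R$, the following holds with probability at least $1-1/N$. For every population and every pattern with $u_4\le N$, the fraction of cells showing the pattern is within $26\eta$ of its probability.

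This estimate is uniform, so it also applies at times that depend on the run. The remaining argument is deterministic.

> **Lemma 3.** Assume the event of Lemma 2. Suppose that at time $u\le N-1$, all but a fraction $27\eta$ of a population is at rest. Let $u'$ be the first later time at which its average output $S$ is at least $5h^2$. Then $u'>u+2h$.
>
> If the population is also driven throughout $[u+h,u+2h]$, then $u'\le u+8h$ and
> $$S(u'+x)\ge5h^2+0.8hx-O(\eta)\qquad(0\le x\le8h).\tag{4}$$

Lemma 3 assumes nothing about the drive outside one short interval, and its conclusion supplies such an interval for the next population. Errors therefore do not accumulate as the pulse travels.

> **Theorem 1.** For every link and every $\rho\in(0,1]$, there is a constant $C$ such that for each $n\ge C$ some $C$-bounded instance with $n$ examples has the following property.
>
> Run EP from zero under any of the three schedules, with arbitrary, possibly adaptive, damping factors in $[\rho,1]$. With probability at least $1-e^{-n/C}$, at least $n/C$ sites are unmatched after the $j$th visit, for every $j$ with $n\le j\le ne^{n/C}$. For the single shuffle, this holds for every $j\ge n$.

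## VI. Deterministic schedules

If each trigger is visited just before its latch, or at the same time, a single cell is a reliable gate. With unit weights, the threshold $1/2$ gives OR and the threshold $3/2$ gives AND.

We arrange a monotone circuit in a ring, so that one lap of the pulse performs one step of a space-bounded computation. The circuit extinguishes the pulse when the computation accepts, and EP then becomes a contraction. Otherwise the pulse circulates forever.

> **Theorem 2.** For every link and every constant damping factor $\rho\in(0,1]$, there is a constant $C$ for which the following problem is PSPACE-hard: given a rational $C$-bounded instance $(\mu,K)$, decide whether sequential EP started from zero converges. The same holds for parallel EP.

Unless $\mathrm P=\mathrm{PSPACE}$, no condition checkable in polynomial time characterizes convergence, even for well-conditioned probit classification.

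## VII. Conclusions

Log-concavity, bounded conditioning, random order and a fixed damping level do not together give EP a subexponential guarantee. Under deterministic schedules, its convergence can encode any polynomial-space computation.

These are worst-case results with very large constants, and they are consistent with the good behavior of EP on typical data. The instances have a nonzero prior mean. They also depend on $\rho$, so the theorems do not cover damping tuned to the instance without a fixed lower bound. We have not determined whether independent sampling or reshuffling eventually converges with probability one.

## Appendix A. Site targets at large scale

First take the step link and a cavity $\mathcal N(c,v)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\zeta=c/\sqrt v,\qquad\beta=\phi(\zeta)/\Phi(\zeta),\qquad w=1-\beta(\beta+\zeta)\in(0,1).$$
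The truncated Gaussian has mean $\sqrt v(\zeta+\beta)$ and variance $vw$. Thus $\hat\tau=A(\zeta)/v$ and $\hat\nu=B(\zeta)/\sqrt v$, where
$$A=\beta(\beta+\zeta)/w>0,\qquad B=\zeta A+\beta/w=(\zeta+\beta)/w-\zeta.$$

As $\zeta\to-\infty$, the Mills ratio expansion
$$\beta=|\zeta|+|\zeta|^{-1}-2|\zeta|^{-3}+O(|\zeta|^{-5})$$
gives $w\sim\zeta^{-2}$, $A\sim\zeta^2$ and $B\sim2|\zeta|$. As $\zeta\to+\infty$, we have $A\sim\zeta\phi(\zeta)$ and $B\sim\zeta^2\phi(\zeta)$. By continuity, $A=O(1+\zeta^2)$ on $\mathbb R$, and
$$C_0:=1+\sup_\zeta|B|/\sqrt A<\infty.$$

Since $\beta'=-\beta(\beta+\zeta)$, each of $A,B,A',B'$ equals $\beta$ times a polynomial in $\zeta,\beta,1/w$. All four functions therefore grow at most polynomially, and they are $O(e^{-\zeta^2/4})$ as $\zeta\to+\infty$.

Now take a general link, and let
$$\mathcal K=\{(c,v):|c|\le3M,\ \varepsilon^2/4\le v\le2\}.$$
Consider the integrals $\int z^j\sigma(Lz)\mathcal N(z;c,v)\,dz$ for $j=0,1,2$. As $L\to\infty$, they and their first derivatives in $(c,v)$ converge uniformly on $\mathcal K$ to those of the step link, by dominated convergence. The limiting normalizer and variance are positive on $\mathcal K$. We can therefore choose an integer $L$ for which the target and its Jacobian are within $e^{-\Lambda}$ of those of the step link throughout $\mathcal K$.

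Note that $M^2/\varepsilon^4=\Lambda^{84}$ and $\varepsilon M=\Lambda^{24}$. For $\Lambda$ above an absolute constant, the following hold on $\mathcal K$.

- **(T1)** We have $0\le\hat\tau\le U$ and $|\hat\nu|\le C_0\sqrt{1+\hat\tau}$. The Jacobian has norm at most $\Lambda^{O(1)}$.
- **(T2)** If $c\le-\varepsilon M/2$, then $\hat\tau\ge c^2/(2v^2)-1\ge\Lambda V$.
- **(T3)** If $c\ge\varepsilon M/2$, then $\hat\tau$ and the norm of the Jacobian are at most $2e^{-\Lambda}$.

## Appendix B. Proof for Lemma 1

All asymptotic estimates are for $\Lambda\to\infty$, uniformly over networks and admissible states.

*Boundedness.* Write $\|x\|=\max_g|x_g|$, where $|\cdot|$ is the Euclidean norm. The induced norm of $E$ is at most $2\Lambda^{-3}$. Since $E$ is symmetric, the same bound holds for its spectral norm. The matrix with rows $a_1,a_2$ has squared singular values in $[\varepsilon^2/3,3]$. Hence the eigenvalues of $K$ lie in $[L^2\varepsilon^2/6,6L^2]$, and $|\mu_i|\le2LM$.

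*The mean of $q$.* Put
$$Q_g=\sum_k\tau_{g,k}a_ka_k^\top,\qquad\xi_g=\sum_k\nu_{g,k}a_k,$$
and let $Q$ be block diagonal with blocks $Q_g$. The mean $\bar x$ of $x$ under $q$ satisfies
$$\bar x=(I+Q)^{-1}(r+\xi),\qquad r:=Mp-E(\bar x-Mp).\tag{5}$$
We have
$$|(I+Q_g)^{-1}a_k|^2\le a_k^\top(I+Q_g)^{-1}a_k\le\frac2{1+\tau_{g,k}}.$$
Admissibility therefore gives $\|(I+Q)^{-1}\xi\|=O(1)$. By (5),
$$\|\bar x\|\le M\|p\|+2\Lambda^{-3}(\|\bar x\|+M\|p\|)+O(1).$$
It follows that $\|\bar x\|\le2M$ and
$$r_g=(0,-M)+O(M\Lambda^{-3}).\tag{6}$$

Direct inversion gives $[(I+Q_g)^{-1}]_{22}=1-s_g$. Thus $\bar x_{g,2}+M=Ms_g+O(M\Lambda^{-3})$. Substituting this into the definition of $r$ yields
$$r_{g,1}=-\delta M\big(d_g+O(\Lambda^{-2})\big).$$
Consequently,
$$r_{g,1}\le-\tfrac\Lambda2\varepsilon M\ \text{ if $g$ is driven},\qquad r_{g,1}\ge\tfrac\Lambda2\varepsilon M\ \text{ if $g$ is blocked}.\tag{7}$$

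*Cavities.* Set one site of cell $g$ to zero. The state remains admissible, and $d_g$ is unchanged because $W_{gg}=0$. Hence (5)–(7) apply to this modified state.

The cavity mean has absolute value at most $2M|a_k|\le3M$. The cavity variance is at most the prior variance, which is at most $2$. Since $I+E+Q\preceq2(I+Q)$, the cavity variance is at least half the squared distance from $a_k$ to the line spanned by the other site's vector. It is therefore at least $\varepsilon^2/4$.

So every cavity lies in $\mathcal K$. Property (T1) and convexity show that visits preserve admissibility. Properties (T2) and (T3), with $\rho\ge1/\Lambda$, give (R5).

*Signs.* Apply the rank-one inversion formula to (5), and put $\theta=1/(1+(1+\varepsilon^2)\tau_2)$. By (6), the cavity means are
$$c_{\rm trigger}=\theta r_{g,1}+(1-\theta)\frac{\varepsilon(\varepsilon r_{g,1}-r_{g,2})}{1+\varepsilon^2}+O(1)=\theta r_{g,1}+(1-\theta)\varepsilon M+o(\varepsilon M),$$
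$$c_{\rm latch}=\frac{r_{g,1}}{1+\tau_1}+\varepsilon r_{g,2}+O(1)=\frac{r_{g,1}}{1+\tau_1}-\varepsilon M+o(\varepsilon M).$$
In each line, $r$ belongs to the corresponding modified state.

If the other site has precision at least $H=1/\varepsilon$, the term containing $r_{g,1}$ is $o(\varepsilon M)$ by (6). This proves the parts of (R1) and (R3) that involve $H$. Their other parts follow from (7). If the other site has precision at most $1$, the coefficient of $r_{g,1}$ is at least $1/3$. Then (7) gives (R2) and (R4).

*Mismatch.* Suppose $s_g\ge1/\Lambda$. By (1), both $\tau_2$ and $1+\tau_1$ are at least $\Lambda^{11}$. The trigger is therefore released, and its cavity satisfies $v\tau_1\ge1/(5\Lambda)$.

Multiplying this cavity by an admissible site $(\tau,\nu)$ gives a Gaussian with mean
$$\frac{c+v\nu}{1+v\tau}=\frac c{1+v\tau}+O(1).$$
Apply this to the target and to the current site. By (T3), the two means differ by at least
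$$\frac{\varepsilon M}2\Big(\frac1{5\Lambda+1}-4e^{-\Lambda}\Big)-O(1)\ge2.$$
The prior variance of $z_{g,1}$ is at most $2$, so (R6) follows. ∎

## Appendix C. Proof for Lemma 2

First consider patterns whose times are multiples of $\eta$ in $[0,N+\eta]$. Their number is at most a constant times $N^5$, with the constant independent of $R$. Different cells have independent and identically distributed visit times. By Hoeffding's inequality, a given frequency deviates by more than $\eta$ with probability at most $2e^{-2\eta^2R}=2N^{-10}$. For large $R$, a union bound leaves a failure probability of at most $1/N$.

For a general pattern, round its five times down to the grid. This affects only cells with a visit in one of at most five grid intervals. A visit in a given grid interval has probability at most $2\eta$, and hence frequency at most $3\eta$. Rounding therefore changes the probability by at most $10\eta$ and the frequency by at most $15\eta$. The total error is at most $26\eta$. ∎

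## Appendix D. Proof for Lemma 3

Let $I$ and $J$ be intervals inside a common window of length less than one. Under each schedule, the expected number of visits to a site in $I$ is $|I|$. The expected number of ordered pairs of distinct visits in $I\times J$ is at most $|I||J|$. Subtracting the second count from the first shows that, for $I\subseteq J$,
$$\Pr(\text{exactly one visit in }J,\text{ and it lies in }I)\ge|I|(1-|J|).\tag{8}$$

We may ignore the cells not at rest at time $u$, at a cost of $O(\eta)$. Every other cell has output at most $\Lambda^{-11}$ until both of its sites have been visited. By Lemma 2, $S\le4h^2+O(\eta)$ on $[u,u+2h]$. Thus $u'>u+2h$.

Now assume that the population is driven on $[u+h,u+2h]$. Suppose that in $(u,t]$ a cell's trigger is visited only once, in $(u+h,u+2h]$, and its latch is visited only once, after $u+2h$. By (R2), (R3) and (R5), that cell is firing at time $t$.

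For $t=u+8h$, inequality (8) gives this pattern probability at least $6h^2(1-8h)^2>5.9h^2$. Hence $u'\le u+8h$.

Finally, let $t=u'+x$ with $0\le x\le8h$. We compare $S(t)$ with $S(u')$.

*Gain.* If the latch visit in the pattern above lies in $(u',t]$, the cell's output increases by at least $1-2\Lambda^{-11}$. By (8), this pattern has probability at least $hx(1-16h)^2\ge0.96hx$.

*Loss.* An output can decrease by more than $\Lambda^{-11}$ only if both sites were visited in $(u,u']$ and one is visited again in $(u',t]$. This pattern has probability at most $2(8h)^2x=0.128hx$, and each decrease is at most one.

Lemma 2 and $S(u')\ge5h^2$ now give (4). ∎

## Appendix E. Proof for Theorem 1

Take $R=\lfloor n/(2\ell+2)\rfloor$. Add independent standard Gaussian coordinates to reach exactly $n$ examples. They do not interact with the network. Work on the event of Lemma 2, at times at most $N$.

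*Resetting.* In a window of length $2hm$, call a cell *good* if both of its sites are visited at least $T$ times in each half. By (2), every cell is good under the two shuffled schedules. Under independent sampling, the Poisson lower tail bounds the probability of a bad cell by $4e^{-hm/8}\le\eta$. Thus at most a fraction $27\eta$ of any population is bad.

Call a ring population *settled* at time $t$ if it has been blocked throughout $[t-2hm,t)\cap[0,\infty)$. If $t<2hm$, then (R1) and (R4) have kept all its cells at rest. Otherwise, each good cell has its trigger reset in the first half of the window and its latch reset in the second half. In either case, all but a fraction $27\eta$ of its cells are at rest, and its average output is at most $28\eta$.

A starter cell has $\tau_2\ge V$ forever after its first latch visit, by (R3). From then on, its trigger is always released. Considering the good cells for $[0,2hm]$ gives
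$$S_0(t)\le28\eta\qquad(t\ge2hm).\tag{9}$$

*Induction.* Set $t_0=0$, and let $t_{j+1}$ be the first time after $t_j$ at which $S_j\ge5h^2$. *Stage $j$* is the interval $[t_j,t_{j+1})$, and its *trail* is
$$\mathcal T_j=\{P_k:\max(1,j-m-1)\le k\le j\}.$$
As long as $t_j\le N-1$, we show that stage $j$ has length in $(2h,8h]$, and we maintain two statements.

- **(a)** All ring populations outside $\mathcal T_j$ are settled at $t_j$. If $j\ge1$, so is $P_j$.
- **(b)** If $j\ge1$, then $S_{j-1}(t_j+x)\ge5h^2+0.8hx-O(\eta)$ for $0\le x\le8h$.

For $j=0$ these hold, and all cells are at rest. Assume them through index $j$. The first part of Lemma 3 gives $t_{j+1}>t_j+2h$.

Consider a ring population outside $\mathcal T_j$. Its predecessor in the ring is either $P_j$ or another population outside $\mathcal T_j$. The starter feeds only $P_1$, which lies outside $\mathcal T_j$ only if $j=0$ or $j\ge m+3$. In the first case the starter is $P_j$, and in the second case (9) applies.

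During stage $j$ we have $S_j<5h^2$. So while the populations outside $\mathcal T_j$ remain settled, each has drive at most
$$5h^2+O(\eta)-5.25h^2\le-1/\Lambda.$$
By induction over the visits, they stay blocked throughout the stage and are settled at its end.

Since $\ell=2m+2$, the populations $P_{j+1},\dots,P_{j+m}$ lie outside $\mathcal T_j$. For $j\ge1$, their total inhibition of $P_j$ in (3) is therefore at most $28\eta m/h^2=O(1/\Lambda)$. By (b), the drive of $P_j$ on $[t_j+h,t_j+2h]$ is at least
$$5.8h^2-5.25h^2-O(1/\Lambda)\ge1/\Lambda.$$
For $j=0$, the population is always driven. Lemma 3 now gives $t_{j+1}\le t_j+8h$ and statement (b) for $j+1$.

By (b), $S_{j-1}\ge4h^2$ throughout stage $j$ when $j\ge1$. Since $X_k\le2$ in (3), this blocks every $P_k$ with $\max(1,j-m-1)\le k\le j-2$.

If a population leaves the trail at the end of stage $j$, it is $P_k$ with $k=j-m-1$. It has been blocked during the $m$ stages $k+2,\dots,k+m+1$, which together last more than $2hm$. It is therefore settled. This proves (a) for $j+1$ and completes the induction.

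*Unmatched sites.* At every time in $[8h,N-1]$, some population has average output at least $4h^2$. At least $2h^2R$ of its cells then have output at least $2h^2\ge1/\Lambda$. Their triggers are unmatched by (R6).

Except with probability $e^{-\Omega(n)}$, fewer than $n$ visits occur by time $8h$, and at least $nN/2$ occur by time $N-1$. For independent sampling this follows from Poisson tail bounds. For the shuffled schedules, the first event fails with probability $(8h)^n$ and the second is certain. Since $R=\Theta(n)$ and $N=e^{\Theta(n)}$, a sufficiently large $C$ gives the first claim.

Under the single shuffle, the visit times have period one. Every pattern used above spans at most $2hm$ time units, so its frequency estimate holds at all times. The induction therefore continues forever. ∎

## Appendix F. Proof for Theorem 2

We reduce from the following problem. Given a circuit $F:\{0,1\}^k\to\{0,1\}^k$ and a string $w_0$, decide whether some iterate $F^j(w_0)$, $j\ge0$, has first bit one. This problem is PSPACE-hard, because $F$ can be the next-configuration map of a polynomial-space machine, with the first bit marking acceptance.

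*The network.* Let $e(w)\in\{0,1\}^{2k}$ list the bits of $w$ and their negations. De Morgan's laws give an AND/OR circuit that maps $e(w)$ to $e(F(w))$. Take the AND of each output with the input wire asserting that the first bit of $w$ is zero. Then add a start wire, and OR it into the outputs at which $e(w_0)$ is one. The resulting circuit $G$ satisfies
$$G(1,0)=e(w_0),\qquad G(0,0)=0,$$
$$G(0,e(w))=\begin{cases}e(F(w))&\text{if the first bit of $w$ is }0,\\0&\text{otherwise.}\end{cases}$$

Fix an integer $\Lambda\ge\max\{\Lambda_0,1/\rho\}$, large enough for the contraction estimate below. Insert copy gates so that $G$ is layered, has fan-in and fan-out at most two, and has even depth $\ell\ge4T+2$. Identify its output layer with the $2k$ ordinary inputs in layer zero.

Make each gate a cell with unit input weights. Its threshold is $3/2$ for AND and $1/2$ otherwise. The start wire becomes a *starter* cell in layer zero, with no inputs and threshold $-1/2$. The network has bound $\Lambda$. Its instance is rational, $C$-bounded and computable in polynomial time.

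For sequential EP, list the even layers before the odd layers, with each trigger directly before its latch. A *step* is a pass over the layers of one parity. For parallel EP, a step is a sweep. Steps are numbered from zero.

At step $t$, assign Boolean values to layer $t\bmod\ell$ as follows. At step zero, only the starter has value one. At later steps, each gate is evaluated on the preceding values, and the starter has value zero.

*Simulation.* The starter fires at step zero. Its latch is always engaged, so its trigger is released at every later visit. After $T$ such visits, its output stays below $\Lambda^{-11}$.

We prove by induction on $t$ that every other cell $g$ of layer $t\bmod\ell$ is at rest before step $t$ and behaves as follows through step $t+\ell-1$.

- If its value is zero, it stays at rest.
- If its value is one, it is firing after step $t$, its trigger is released at all later visits, and it returns to rest.

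On the first lap, layer $j\ge1$ stays at rest before step $j$, because the inputs it reads are at rest. On later laps, rest before step $t$ follows from the claim for $t-\ell$.

Inputs of value zero have output at most $\Lambda^{-11}$ whenever $g$ reads them in this period, and all outputs are at most one. A cell of value zero is therefore blocked, and it stays at rest by (R1) and (R4). A cell of value one is driven at step $t$, so it fires by (R2), (R3) and (R5).

Put $\gamma=1-\rho$, and consider the $i$th later visit to a cell of value one, where $i\ge1$. Each input of value one has by then had its trigger released $i$ times. That trigger has precision at most $\gamma^iU+1/2$. There are two cases.

1. If $\gamma^iU\le H$, then (1) bounds every input's output by $2\varepsilon$. The cell is blocked, so its trigger is released.

2. If $\gamma^iU>H$, then $\gamma^{i/2}V\ge H$, because $V^2\ge UH$. Let $j=\lfloor i/2\rfloor$. The latch was engaged at visit $j$: either $j=0$ and the cell was driven, or its trigger had precision at least $\gamma^jV\ge H$. Just before visit $i$, we therefore have $\tau_2\ge\gamma^{i-1-j}V\ge H$. The trigger is again released.

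After $T$ later visits, the trigger has precision at most one, and the first case applies from then on. After $T$ more, the cell is at rest by (R4). At least $\ell/2-1\ge2T$ later visits are available, so the claim follows.

*Rejection.* If no iterate has first bit one, some cell has value one at every step. By (R6), some site is then unmatched after every sweep, and EP does not converge.

*Acceptance.* Otherwise, all values are eventually zero. Let $*$ denote the starter's latch. The state eventually enters the compact convex set
$$\mathcal S=\{\text{admissible states with }\tau_*\ge H\text{ and }\tau_i\le1\text{ for all }i\ne*\}.$$
In $\mathcal S$, every cell except the starter is blocked. Hence site $*$ is engaged, every other site is released, and visits preserve $\mathcal S$.

It remains to prove contraction on $\mathcal S$. For any admissible state, a Neumann series shows that $\Sigma=(I+E+Q)^{-1}$ has induced norm at most $2$ in the block maximum norm. Differentiation gives
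$$d\bar x=\Sigma(d\xi-dQ\,\bar x),\qquad d\Sigma=-\Sigma\,dQ\,\Sigma.$$
Each cavity is therefore $O(M)$-Lipschitz in the site parameters for the norm $\max_i|\lambda_i|$.

By (T3), the target of each site $i\ne*$ is $\kappa_1$-Lipschitz on $\mathcal S$, with $\kappa_1=O(Me^{-\Lambda})$. By (T1), the target of $*$ is $\kappa_2$-Lipschitz, with $1\le\kappa_2\le\Lambda^{O(1)}$. It does not depend on $\lambda_*$. For $\Lambda$ above an absolute constant, $4\kappa_1\kappa_2\le1$. The map from states to targets is then $1/2$-Lipschitz on $\mathcal S$ for the norm
$$\max\Big\{\max_{i\ne*}|\lambda_i|,\ \frac{|\lambda_*|}{2\kappa_2}\Big\}.$$

Take two states of $\mathcal S$ at distance at most $D$. A visit leaves their distance at most $D$, and makes their distance in the visited coordinate at most $(1-\rho/2)D$. A sequential or parallel sweep is thus a contraction of $\mathcal S$, and EP converges.

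Hence EP converges exactly when some iterate of $F$ has first bit one. ∎
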